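# When continuous measurements recover complete information in dose-finding on discrete levels

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Phase I designs are commonly judged against the nonparametric optimal benchmark, an infeasible design that sees whether each patient would have had a toxicity at every dose. This article determines how much of that information can be recovered when toxicity is defined by thresholding a continuous measurement. We assume a location-scale model with unknown dose effects and an unknown, positive noise density of finite Fisher information.

We derive the asymptotic efficiency bound, over all sequential designs, for deciding between two distinct doses that are nearly equidistant from the target, and we attain it using virtual observations. If the scale is constant across doses, the bound is exactly that of the benchmark. Uniformly over curves with separated toxicity probabilities, the design then selects the same dose as the benchmark with probability tending to one. No design based on dichotomized data can do this.

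Neither constant scale nor separation is needed when the target probability $p$ tends to zero, the sample size $n$ satisfies $np\to\infty$, and the noise has a Weibull-type upper tail. With three or more doses, the benchmark can then be reproduced uniformly with at most $B$ toxicities above the lowest dose if and only if $B/(np^2\log^2p)\to\infty$. Dichotomized designs need of order $np$ toxicities.

*Some key words*: Complete information; Dichotomized data; Heteroscedasticity; Nonparametric optimal design; Semiparametric efficiency; Virtual observation.

## 1. INTRODUCTION

A phase I trial seeks, among a few ordered dose levels, the one whose toxicity probability is closest to a target. The usual yardstick for a design is the nonparametric optimal benchmark of O'Quigley et al. (2002), which selects a dose as though every patient's binary outcome were known at every level. Since a patient receives only one dose, the benchmark is regarded as a simulation device rather than a standard that a trial can meet (O'Quigley & Conaway, 2010).

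Toxicity is often declared when a biomarker crosses a threshold, as with the liver enzyme in the stroke trial NeuSTART. For this setting Cheung & Elkind (2010) proposed a stochastic approximation that uses the measurements themselves, through virtual observations at doses that were not given. In their simulations it was more accurate than the benchmark. However, their method requires the noise distribution to be specified, so it is unclear whether the gain comes from the measurements or from that assumption. They also suggested that their recursion may lose efficiency because, unlike the benchmark, it does not observe every patient at the relevant dose. Two questions follow. What are the measurements worth when the noise distribution is unknown? Must a design pay for giving each patient only one dose?

This article answers both questions asymptotically, in their location-scale model with smooth noise. With constant scale and separated toxicity probabilities, the measurements are worth exactly the complete binary information: the benchmark is the efficiency bound, and a feasible design attains it. With dose-dependent scale the bound exceeds that of the benchmark by an explicit term, between 0.6% and 3% in the normal examples of § 5, and it too is attained. For a vanishing target probability and Weibull-type tails, we find the sharp order of the number of toxicities above the lowest dose needed to reproduce the benchmark. One such toxicity can suffice where dichotomized designs need a number that tends to infinity.

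The closest result for binary data is that of Azriel et al. (2011, § 5), who showed that Neyman allocation is the locally optimal division of patients between two competing doses. Mozgunov et al. (2020a, 2020b) extended the benchmark to continuous outcomes and used it to assess dichotomization under specified distributions. The recent design of Lee (2026) has a flexible mean curve but normal noise.

Several of our tools are borrowed. Armstrong (2022) obtained efficiency bounds for adaptive experiments from a submodel that is equally informative in all arms, and we use that device. Estimating an allocation from a pilot sample follows Hahn et al. (2011). Projection on location and scale scores is standard (Bickel et al., 1993), and Athey et al. (2023) exploit a common noise distribution to estimate treatment effects. That residuals can replace errors in tail estimation is familiar in extreme value regression (Girard et al., 2021). To our knowledge, the identity between the efficiency bound and the benchmark, its attainment, and the threshold for the number of toxicities are new.

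## 2. VIRTUAL OBSERVATIONS WITH AN UNKNOWN NOISE DISTRIBUTION

### 2.1. Problem formulation

A trial has $n$ patients and a fixed number $K$ of dose levels. Patient $i$ receives dose $X_i$ and yields the measurement
$$Y_i=M(X_i)+\sigma(X_i)\epsilon_i,\tag{1}$$
where the $\epsilon_i$ are independent with distribution $G$. The configuration $(M,\sigma,G)$ is unknown. We standardize $G$ to have median zero and interquartile range one, so no moments are needed. Put $r=1$ for the model in which $\sigma$ is an unknown constant, and $r=2$ for the model in which it is unrestricted.

A toxicity occurs if $Y_i>t_0$. Its probability at dose $k$ is
$$\pi(k)=1-G(c_k),\qquad c_k=\{t_0-M(k)\}/\sigma(k),$$
and is assumed nondecreasing in $k$. For a target $p$, define
$$v(\pi)=\min\{k<K:\pi(k)+\pi(k+1)\ge 2p\},$$
with $v(\pi)=K$ if the set is empty. The maximum tolerated dose $v=v(\pi)$ minimizes $|\pi(k)-p|$.

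A design chooses each $X_i$ from the earlier data, possibly with randomization, and finally selects a dose $\hat v$. It is dichotomized if it uses $Y_i$ only through $1(Y_i>t_0)$.

The benchmark observes each patient's profile $\{1(\epsilon_i>c_k):k=1,\dots,K\}$ and selects $\tilde v=v(\tilde\pi)$, where $\tilde\pi(k)=n^{-1}\sum_i1(\epsilon_i>c_k)$. We compute $\hat v$ and $\tilde v$ from the same errors. If they agree with probability tending to one, their selection probabilities are asymptotically equal.

When $G$ is unknown, the profiles limit what any design can do, at every sample size. Fix $M$ and $\sigma$ with $c_1>\dots>c_K$, and let $G$ have a positive density. For any strictly increasing $\pi$ with values in $(0,1)$, obtain $G_\pi$ by multiplying that density by a constant on each of the $K+1$ intervals cut out by the $c_k$, so that $1-G_\pi(c_k)=\pi(k)$.

LEMMA 1. *For every design there is a randomized rule, based only on the $n$ profiles, that has the same selection probabilities as the design under $(M,\sigma,G_\pi)$ for every such $\pi$.*

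### 2.2. The procedure

Choose $b=b_n\to\infty$ with $b=o(n^{1/10})$, and put $m=\lceil n/b\rceil$. We take $n$ large enough for the steps below to be feasible.

In the first stage, treat cohorts of $m$ patients at doses $1,2,\dots$ until a cohort has a toxicity proportion above $p$. If this happens at dose 1, select dose 1. If it never happens, select dose $K$. Otherwise, let $J$ and $J+1$ be the last two doses used.

For these two cohorts, let $\hat M_k$ and $\hat\sigma_k$ be the sample median and interquartile range. When $r=1$, use $\hat\sigma_J$ for both doses. The residual of a measurement at dose $k$ is $e=(Y-\hat M_k)/\hat\sigma_k$. Put $\hat c_k=(t_0-\hat M_k)/\hat\sigma_k$, and let $\hat G$ be the empirical distribution of the $m$ residuals at dose $J$.

Let $\mathcal U$ consist of the continuously differentiable functions $u$ that vanish outside $[-b,b]$, for which $|u|$, $|u'|$ and the Lipschitz constant of $u'$ are at most $b$, and which satisfy
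$$\int x^{l-1}u'(x)\,d\hat G(x)=0\qquad(l=1,\dots,r).\tag{2}$$
Choose $u\in\mathcal U$ and $w\in[1/b,1-1/b]$ to minimize
$$\hat Q(u,w)=\frac{\operatorname{var}_{\hat G}\{1(x>\hat c_J)+u(x)\}}{w}+\frac{\operatorname{var}_{\hat G}\{1(x>\hat c_{J+1})-u(x)\}}{1-w}.\tag{3}$$
This is a convex problem on a compact set, and any measurable choice of minimizer will do. If a scale estimate is zero, take $u=0$ and $w=1/2$.

In the second stage, give dose $J$ to $\lceil wN\rceil$ of the $N$ remaining patients and dose $J+1$ to the others. Let $\hat\pi(J)$ and $\hat\pi(J+1)$ be the toxicity proportions in this stage. Let $D$ be the second-stage average of $u(e)$ at dose $J$ minus that at dose $J+1$, and let $D^*$ be $D$ truncated to $[-1/b,1/b]$. Select $J$ if
$$T=\hat\pi(J)+\hat\pi(J+1)+D^*\ge2p,$$
and $J+1$ otherwise.

Apart from rounding and truncation, $T$ is an average of one virtual observation per patient. This is $\{1(Y>t_0)+u(e)\}/w$ at the lower dose and $\{1(Y>t_0)-u(e)\}/(1-w)$ at the upper dose. Each stands in for the sum of the patient's toxicity indicators at the two doses.

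### 2.3. Cancellation of imputation errors: an illustration

Suppose that $\sigma\equiv1$ and that doses $j$ and $j+1$ receive fractions $w$ and $1-w$ of the patients. If the increment $M(j+1)-M(j)$ were known, adding or subtracting it would give each patient's measurement at the other dose. The benchmark could then be run on this pair.

Suppose instead that the increment is overstated by $h$. Too many toxicities are imputed upwards and too few downwards, and the pooled estimate of $\pi(j)+\pi(j+1)$ has bias
$$h\{wg(c_{j+1})-(1-w)g(c_j)\}+o(h),$$
where $g$ is the density of $G$. The leading term vanishes at $w=g(c_j)/\{g(c_j)+g(c_{j+1})\}$. At this allocation, a rough estimate of the increment is as good as its true value.

In the notation of § 2.2, this imputation corresponds to $u(x)=w1(x>c_{j+1})-(1-w)1(x>c_j)$. Constraint (2) enforces the same cancellation in general.

## 3. DESIGN PROPERTIES

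### 3.1. The efficiency bound

For a fixed curve with a unique closest dose, any consistent design is eventually right. Designs are therefore compared near a tie, that is, near a strictly increasing curve with $\pi(j)+\pi(j+1)=2p$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(G)$. Write $A_k(x)=1(x>c_k)-\pi(k)$, and let $\ell_1=-g'/g$ and $\ell_2=-1-xg'/g$ be the location and scale scores. Let $a_k$ be the projection of $A_k$ on the span of $\ell_1,\dots,\ell_r$. Define
$$V_C=\|A_j+A_{j+1}\|^2,\qquad V=V_C+2\big(\|a_j\|\,\|a_{j+1}\|-\langle a_j,a_{j+1}\rangle\big),\tag{4}$$
$$V_D=(\|A_j\|+\|A_{j+1}\|)^2,\qquad V_G=(\|a_j\|+\|a_{j+1}\|)^2.$$

The gap of a nearby curve $\pi_n$ is $\pi_n(j)+\pi_n(j+1)-2p$. By the central limit theorem, at a gap of size $\Delta_n$ the benchmark errs with probability $\Phi\{-(n/V_C)^{1/2}\Delta_n\}+o(1)$.

The results below use Condition 1 of the Appendix, which requires a positive density with finite Fisher information for location and scale. A regular sequence is a convergent sequence of configurations whose noise densities obey the uniform bounds in Condition 2.

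THEOREM 1. *Fix $r\in\{1,2\}$ and a configuration in that model that satisfies Condition 1 and has a tie at $j$. Let $\Delta_n\to0$ and $z_n=(n/V)^{1/2}\Delta_n\to z\in(0,\infty]$. There are two regular sequences in the model, converging to this configuration with gaps $\pm\Delta_n\{1+o(1)\}$, such that for every design the larger error probability $e_n$ satisfies*
$$\liminf_n e_n\ge\Phi(-z)\quad(z<\infty),\qquad \log e_n\ge-\{1+o(1)\}z_n^2/2\quad(z=\infty).$$
*The same holds for dichotomized designs with $V_D$ in place of $V$, and for designs that know $G$ with $V_G$ in place of $V$.*

When $r=1$, $a_k=g(c_k)\ell_1/\|\ell_1\|^2$. The two projections are then positive multiples of one function, and
$$V=V_C\quad\text{for every }G\text{ satisfying Condition 1.}$$
When $r=2$, $V>V_C$, but the excess is of order $(c_j-c_{j+1})^2$ for neighbouring thresholds. In contrast, $V_D-V_C$ is always positive and is of order $c_j-c_{j+1}$.

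### 3.2. Attainment

THEOREM 2. *The procedure of § 2.2 has the following properties.*

*(a) Suppose that the measurements at each dose are independent draws from an arbitrary distribution, not necessarily satisfying (1). If $\pi$ is strictly increasing and has no tie, then $\operatorname{pr}(\hat v=v)\to1$.*

*(b) For $r\in\{1,2\}$, consider a regular sequence in that model whose limit has a tie at $j$. Let $\Delta_n$ be the absolute gap and $z_n=(n/V)^{1/2}\Delta_n$. Then*
$$\operatorname{pr}(\hat v\ne v)\le\Phi(-z_n)+o(1).$$
*If also $z_n\to\infty$ and $b^5\Delta_n\to0$, then $\log\operatorname{pr}(\hat v\neq v)\le-\{1+o(1)\}z_n^2/2$.*

*(c) Let $r=1$, let $G$ satisfy Condition 1, and fix $d>0$. Then*
$$\sup\operatorname{pr}(\hat v\ne\tilde v)\to0,$$
*where the supremum is over all $M$ and constant $\sigma$ for which $\pi(1)$, $1-\pi(K)$ and every increment $\pi(k+1)-\pi(k)$ are at least $d$.*

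Part (b) matches Theorem 1, so $V/V_C$ is the exact asymptotic ratio of the sample size of the best design to that of the benchmark. Since $b$ may grow arbitrarily slowly, this covers very small error probabilities as well as fixed ones. Part (c) is stronger than equal accuracy, because the design makes the choice that the benchmark would make for the same patients. By Theorem 1 and $V_D>V_C$, no dichotomized design has this property. Part (a) shows that consistency does not depend on the model.

## 4. RARE TOXICITY

Now let $p=p_n\to0$ with $np\to\infty$, and write $L=\log(1/p)$. We allow dose-dependent scale and every nondecreasing curve, including flat ones.

A design has budget $B=B_n$, a positive integer, if it never causes more than $B$ toxicities at doses above the lowest. Toxicities at dose 1 number at most $n\pi(1)$ on average. The budget thus accounts for essentially all toxicities when that level is a placebo or a harmless dose.

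Consider the following design, with
$$m=\big\lceil\{npL^2\min(B/p,n)\}^{1/2}\big\rceil.$$
Treat $m$ patients, one at a time, at each of the doses $1,\dots,K$ in turn. Stop escalating at the $B$th toxicity above dose 1. Call a dose open if its cohort was completed without the budget being reached. All remaining patients receive dose 1.

For each of the last $n-Km$ patients and each open dose $k$, form the virtual observation
$$Y_{ik}^*=\hat M_k+\hat\sigma_k(Y_i-\hat M_1)/\hat\sigma_1,\tag{5}$$
using the cohort medians and interquartile ranges. Let $\hat\pi(k)$ be the proportion of these that exceed $t_0$, and put $\hat\pi(k)=1$ if dose $k$ is not open. Select $v(\hat\pi)$. This design has budget $B$ and does not use $G$.

THEOREM 3. *Let $K\ge3$, $p\to0$ and $np\to\infty$. Fix $G$ satisfying Condition 1 and the Weibull-type tail Condition 3. Take suprema over all $(M,\sigma)$ with $\pi$ nondecreasing.*

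*(a) If $B/(np^2L^2)\to\infty$, the design above satisfies $\sup\operatorname{pr}(\hat v\ne\tilde v)\to0$.*

*(b) Otherwise, no design with budget $B$ has this property, even if $G$ is known. If $B/(np^2L^2)\to0$, there are two sequences of configurations on which the error probability of the benchmark tends to $\Phi(-1)$, while the larger error probability of any design with budget $B$ is at least $1/2-o(1)$.*

*(c) If a dichotomized design with budget $B$ satisfies $\sup\{\operatorname{pr}(\hat v\ne v)-\operatorname{pr}(\tilde v\ne v)\}\le o(1)$, then $\liminf B/(np)>1/2$.*

In particular, in this setting a budget of one toxicity suffices exactly when $n=o\{(p\log p)^{-2}\}$. The reason is that the upper tail of $G$, which needs many patients, is learned at the lowest dose. The higher doses need only enough patients to estimate a location and a scale. The configurations used for (b) and (c) have $n\pi(1)\to0$, so these bounds hold even when the lowest dose is harmless.

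## 5. APPLICATION TO THE NEUSTART TARGET

NeuSTART had target $p=0.10$. The continual re-assessment method estimated toxicity probabilities of 0.06 and 0.13 at its third and fourth levels (Cheung & Elkind, 2010, Table 1), which is close to a tie. For normal noise and $r=2$, with $x_k=\Phi^{-1}\{1-\pi(k)\}$,
$$\langle a_k,a_l\rangle=\phi(x_k)\phi(x_l)(1+x_kx_l/2).$$
Table 1 evaluates the bounds from this formula.

Table 1. *Asymptotic sample size bounds relative to the benchmark, under normal noise*

| $p$ | $\pi(j),\ \pi(j+1)$ | Dichotomized | $G$ unknown, $r=2$ | $G$ unknown, $r=1$ | $G$ known, $r=2$ |
|---|---|---|---|---|---|
| 0.10 | 0.06, 0.14 | 1.22 | 1.006 | 1 | 0.75 |
| 0.10 | 0.05, 0.15 | 1.27 | 1.009 | 1 | 0.77 |
| 0.10 | 0.02, 0.18 | 1.37 | 1.020 | 1 | 0.79 |
| 0.25 | 0.15, 0.35 | 1.26 | 1.027 | 1 | 0.82 |

The table separates two sources of gain. The measurements alone remove nearly all of the loss from giving each patient one dose, even under heteroscedasticity. Any improvement beyond the benchmark comes from knowledge of $G$.

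## 6. DISCUSSION

The benchmark was devised for binary outcomes and data that cannot be collected. Theorems 1 and 2 give it an operational meaning: it is the efficiency bound of a real trial in which dose shifts a continuous measurement whose distribution is smooth but unknown.

All results other than Lemma 1 are asymptotic, and we make no claim about trials as small as NeuSTART. The procedures use large cohorts and were chosen to make the proofs transparent. At fixed $p$, we have not treated curves whose increments shrink with $n$, or exact error exponents at a fixed gap.

Theorem 3 relies on a common noise distribution far into the tail, which a trial with few toxicities cannot check. Its gain also emerges slowly. The variance ratio computed by Cheung & Elkind (2010, § 6) for normal noise is of order $pL^2$, the same factor by which Theorem 3 reduces the number of toxicities. That ratio is 0.62, 0.27 and 0.07 at $p=0.1$, $0.01$ and $0.001$.

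## APPENDIX

### Technical details

We first state the conditions and collect some standard facts.

*Condition 1.* The distribution $G$ has a positive, locally absolutely continuous density $g$ with $\int(1+x^2)g'(x)^2/g(x)\,dx<\infty$.

*Condition 2.* A sequence $(M_n,\sigma_n,G_n)$ is regular if its thresholds $c_{kn}$ converge to limits $c_1>\dots>c_K$, and $G_n$ converges pointwise to a $G$ satisfying Condition 1. In addition, for some constant $C$, the standardized $G_n$ have densities with $(1+|x|)g_n(x)\le C$ for all $x$ and $g_n\ge1/C$ on $[-2,2]$.

*Condition 3.* With $\bar G=1-G$, the ratio $xg(x)/[\bar G(x)\log\{1/\bar G(x)\}]$ is bounded away from zero and infinity as $x\to\infty$.

The normal, logistic and Gumbel distributions satisfy Conditions 1 and 3. The $t$ distributions satisfy Condition 1.

Under Condition 1, $g'$ and $(xg)'$ are integrable, so $(1+|x|)g(x)$ is bounded and vanishes at infinity. The scores $\ell_1,\ell_2$ have mean zero and are linearly independent. Integration gives $\langle A_k,\ell_1\rangle=g(c_k)$ and $\langle A_k,\ell_2\rangle=c_kg(c_k)$, so $a_k\neq0$. For smooth $u$ of compact support,
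$$\langle u,\ell_l\rangle=\int x^{l-1}u'(x)\,dG(x)\qquad(l=1,2).\tag{A1}$$

The location-scale family of $g$ is differentiable in quadratic mean with these scores (Bickel et al., 1993, § 2.1). Consider two samples of size $N\to\infty$ from this family whose scales differ by a factor $1+\theta$. Their laws are mutually contiguous if $N\theta^2$ is bounded, and their total variation distance tends to zero if $N\theta^2\to0$ (van der Vaart, 1998, Ch. 6 and 7).

The empirical distribution $F_m$ of $m$ observations from $F$ satisfies (Massart, 1990)
$$\operatorname{pr}(\sup|F_m-F|>x)\le2\exp(-2mx^2).\tag{A2}$$

Finally, put $\eta=A_j+A_{j+1}-a_j-a_{j+1}$ and $\lambda=\|a_j\|+\|a_{j+1}\|$. Then $\eta$ is orthogonal to $\ell_1,\dots,\ell_r$, and (4) gives $V=\|\eta\|^2+\lambda^2$.

*Proof of Lemma 1.* A profile identifies the interval that contains $\epsilon_i$. The conditional distribution of $\epsilon_i$ given that interval is the same under every $G_\pi$. Draw errors from these conditional distributions, and run the design on them using the fixed $M$ and $\sigma$. □

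*Proof of Theorem 1.* For each dose put $s_k=\eta+\lambda a_k/\|a_k\|$. Then
$$\|s_k\|^2=V\quad(k=1,\dots,K),\qquad\langle A_j,s_j\rangle+\langle A_{j+1},s_{j+1}\rangle=V.\tag{A3}$$
Write $\lambda a_k/\|a_k\|=\alpha_k\ell_1+\beta_k\ell_2$, with $\beta_k=0$ if $r=1$. For small $h$, take the configuration with locations $M(k)+h\alpha_k\sigma(k)$, scales $(1+h\beta_k)\sigma(k)$, and noise density $g_h$ proportional to $g\{1+\tanh(2h\eta)/2\}$. Let $f_{k,h}$ be the resulting density of $\{Y-M(k)\}/\sigma(k)$ at dose $k$.

Dominated convergence gives $g_h^{1/2}=g^{1/2}(1+h\eta/2)+o(h)$ in $L^2(dx)$. Location-scale changes act on root densities as strongly continuous isometries, and this action is differentiable at $g^{1/2}$. Hence
$$f_{k,h}^{1/2}=g^{1/2}(1+hs_k/2)+o(h)\quad\text{in }L^2(dx).\tag{A4}$$
By (A3) and (A4), the gap is $hV+o(h)$.

Set $h=\Delta_n/V$, and let $P_+$ and $P_-$ be the laws of the trial at $h$ and $-h$. For large $n$ the correct doses are $j$ and $j+1$, respectively. Since $1/3\le g_{\pm h}/g\le3$, both sequences are regular after restandardization.

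For $|\theta|<1$, put $\rho_k(\theta)=\int f_{k,h}^{(1+\theta)/2}f_{k,-h}^{(1-\theta)/2}$. For $x,y>0$, the function
$$\tfrac12(1+\theta)x^2+\tfrac12(1-\theta)y^2-x^{1+\theta}y^{1-\theta}$$
equals $(x-y)^2$ times a bounded factor that tends to $(1-\theta^2)/2$ as $x/y\to1$. Substitute the two root densities and integrate. By (A4) and dominated convergence, for every $k$,
$$\log\rho_k(\theta)=-(1-\theta^2)h^2V/2+o(h^2).\tag{A5}$$

Let $P_0$ be the law of the trial when the standardized response at dose $k$ has density $(f_{k,h}f_{k,-h})^{1/2}/\rho_k(0)$. Let $W=\frac12\log(dP_+/dP_-)$. Then
$$dP_\pm/dP_0=e^{\pm W}\prod_i\rho_{X_i}(0).$$
The leading term of (A5) does not depend on the dose, and $nh^2V=z_n^2$. Successive conditioning therefore gives, whatever the design,
$$E_0(e^{\theta W})=\exp\{\theta^2z_n^2/2+o(z_n^2)\}.$$
Also,
$$2e_n\ge\int\min(dP_+,dP_-)\ge\exp\{-z_n^2/2+o(z_n^2)\}\,E_0(e^{-|W|}).$$

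If $z<\infty$, then $W\to N(0,z^2)$ in distribution under $P_0$, and the right-hand side tends to $2\Phi(-z)$. If $z=\infty$, Markov's inequality gives $P_0(|W|>\theta z_n^2)\to0$ for each $\theta\in(0,1)$. Thus $E_0(e^{-|W|})\ge\exp(-\theta z_n^2)/2$ eventually. Letting $\theta\downarrow0$ proves the bound.

For known $G$, replace $\eta$ by zero, so that (A3) holds with $V_G$. For dichotomized designs, move $M(k)$ alone so that $\pi(k)$ changes by $hV_D^{1/2}\|A_k\|$. The Bernoulli scores $V_D^{1/2}A_k/\|A_k\|$ satisfy (A3) with $V_D$, and the same argument applies. □

*Proof of Theorem 2(a).* Let $d$ be the smallest increment of $\pi$. With probability tending to one, every first-stage proportion is within $d/4$ of its mean. On this event, a proportion at most $p$ at a dose $k>1$ implies $\pi(k-1)+\pi(k)<2p$. A proportion above $p$ at a dose $k<K$ implies $\pi(k)+\pi(k+1)>2p$.

Hence either the first stage selects $v$, or $v\in\{J,J+1\}$. In the second case both second-stage sample sizes tend to infinity and $|D^*|\le1/b$. Thus $T-\pi(J)-\pi(J+1)\to0$ in probability, and the selection is correct with probability tending to one. The argument also applies along a regular sequence whose limit has no tie. □

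*Proof of Theorem 2(b).* Take $\delta_n=bn^{-1/2}$ for the first assertion and $\delta_n=b\Delta_n$ for the second. In both cases $b^4\delta_n\to0$. Let $\mathcal E$ be the event that, in every first-stage cohort, the empirical distribution of the errors is within $\delta_n$ of $G_n$ in supremum norm. By (A2),
$$\operatorname{pr}(\mathcal E^c)\le2K\exp(-2n\delta_n^2/b).\tag{A6}$$
We condition on the first stage and work on $\mathcal E$, where all bounds below are uniform. Since $\pi(j)<p<\pi(j+1)$, we have $J=j$ for large $n$.

*Step 1: residuals.* By the lower bound on $g_n$, the sample quartiles of the errors are within $O(\delta_n)$ of the true ones. A residual at dose $k\in\{j,j+1\}$ therefore has the form
$$e=\epsilon+\mu_k+\tau_k\epsilon,\qquad\mu_k,\tau_k=O(\delta_n),\tag{A7}$$
with $\tau_j=\tau_{j+1}$ when $r=1$. A toxicity occurs exactly when $e>\hat c_k$, and $\hat c_k\to c_k$.

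Since $(1+|x|)g_n(x)\le C$, both $\hat G$ and the distribution of a new residual at either dose are within $O(\delta_n)$ of $G_n$. By integration by parts, the integrals of a function under any two of these distributions differ by $O(\delta_n)$ times its total variation.

*Step 2: bias.* For large $n$, both $u(e)$ and $u(\epsilon)$ vanish unless $|\epsilon|\le2b+1$. Hence, pointwise,
$$u(e)-u(\epsilon)=(\mu_k+\tau_k\epsilon)u'(\epsilon)+O(b^3\delta_n^2)=O(b^2\delta_n).\tag{A8}$$
The total variation of $x^{l-1}u'(x)$ is $O(b^3)$. So (2) and Step 1 give $\int x^{l-1}u'\,dG_n=O(b^3\delta_n)$ for $l\le r$. When $r=1$, the terms in $\tau_k$ cancel between the two doses. Thus, for either $r$,
$$E(D)=O(b^3\delta_n^2).\tag{A9}$$

*Step 3: variance.* Let $T^\circ$ be $T$ with $D$ in place of $D^*$. The functions in (3) are bounded by $O(b)$ and have total variation $O(b^2)$. Their squares have total variation $O(b^3)$, and $w,1-w\ge1/b$. By Step 1,
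$$N\operatorname{var}(T^\circ)=\{1+o(1)\}\hat Q(u,w)+O(b^4\delta_n).$$

Let $Q$ denote (3) computed with $G$ and the limiting thresholds. Put
$$w^*=\|a_j\|/\lambda,\qquad u^*=w^*(A_{j+1}-a_{j+1})-(1-w^*)(A_j-a_j).$$
Then $u^*$ is orthogonal to $\ell_1,\dots,\ell_r$. Moreover, $A_j+u^*=a_j+w^*\eta$ and $A_{j+1}-u^*=a_{j+1}+(1-w^*)\eta$. Therefore $Q(u^*,w^*)=\|\eta\|^2+\lambda^2=V$.

Smooth functions of compact support are dense in $L^2(G)$. So there are such functions $\varphi_1,\dots,\varphi_r$ for which the matrix $(\langle\varphi_i,\ell_l\rangle)$ is nonsingular. Given $\gamma>0$, approximate $u^*$ by a smooth function of compact support and correct it by a small combination of the $\varphi_i$. This yields a smooth $u_\gamma$ of compact support, orthogonal to $\ell_1,\dots,\ell_r$, with $Q(u_\gamma,w^*)<V+\gamma$.

Now $\sup|\hat G-G|\to0$. By (A1), a further combination of the $\varphi_i$, with coefficients tending to zero, makes $u_\gamma$ satisfy (2). The corrected function lies in $\mathcal U$ for large $n$, and its value of $\hat Q$ at $w^*$ tends to $Q(u_\gamma,w^*)$. As $\gamma$ is arbitrary and $(u,w)$ minimizes $\hat Q$,
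$$N\operatorname{var}(T^\circ)\le V+o(1).\tag{A10}$$

*Step 4: comparison with complete information.* Let $S=1(\epsilon>c_{jn})+1(\epsilon>c_{j+1,n})$, and let $\bar S$ be its average over the second-stage patients. Write $e_j$ and $e_{j+1}$ for (A7) at the two doses. Whatever the allocation,
$$N\operatorname{cov}(T^\circ,\bar S)=\operatorname{var}(S)+\operatorname{cov}\{u(e_j)-u(e_{j+1}),S\}.$$
This is $V_C+o(1)$ by (A8). Consequently
$$N\operatorname{var}(T^\circ-\bar S)=N\operatorname{var}(T^\circ)-V_C+o(1).\tag{A11}$$
In particular, $N\operatorname{var}(T^\circ)\ge V_C-o(1)$, and $V_C>0$.

*Step 5: error probabilities.* Each second-stage group has at least $N/(2b)$ patients. By (A9) and Hoeffding's inequality, for some $c>0$,
$$\operatorname{pr}(T\ne T^\circ)\le2\exp(-cn/b^5).\tag{A12}$$
The statistic $T^\circ$ is a sum of independent terms, each bounded by $O(b^2/n)$.

With $\delta_n=bn^{-1/2}$, the bounds (A6) and (A12) tend to zero and the bias (A9) is $o(n^{-1/2})$. The Berry–Esseen theorem and (A10) give the first assertion.

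With $\delta_n=b\Delta_n$, the bias is $O(b^5\Delta_n^2)=o(\Delta_n)$. By Bernstein's inequality, $T^\circ$ falls on the wrong side of $2p$ with probability at most
$$\exp\left[-\frac{n\Delta_n^2\{1-o(1)\}}{2\{V+O(b^2\Delta_n)\}}\right]=\exp[-\{1+o(1)\}z_n^2/2].$$
The exponents in (A6) and (A12) are of larger order than $n\Delta_n^2$. This proves the second assertion. □

*Proof of Theorem 2(c).* Any sequence of the stated configurations has a regular subsequence, so it suffices to treat regular sequences. If the limit has no tie, both $\hat v$ and $\tilde v$ equal $v$ with probability tending to one.

Suppose the limit has a tie at $j$, and take $\delta_n=bn^{-1/2}$ above. Since $V=V_C$, (A6) and (A9)–(A12) give $T-\bar S=o_p(n^{-1/2})$. Put $\tilde S=\tilde\pi(j)+\tilde\pi(j+1)$. The difference between $\tilde S$ and the average of $S$ over the last $N=n-(j+1)m$ patients has mean zero and variance $(1/N-1/n)\operatorname{var}(S)=o(1/n)$. Hence $T-\tilde S=o_p(n^{-1/2})$.

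With probability tending to one, $\hat v$ and $\tilde v$ both lie in $\{j,j+1\}$ and are determined by the signs of $T-2p$ and $\tilde S-2p$. By the Berry–Esseen theorem, $\operatorname{pr}(|\tilde S-2p|\le\gamma n^{-1/2})\le C\gamma+o(1)$ for every $\gamma>0$. The two signs therefore agree with probability tending to one. □

*Proof of Theorem 3(a).* Put $\kappa=(p/n)^{1/2}=o(p)$ and $N=n-Km$. Since $pL^2\to0$ and $B/(np^2L^2)\to\infty$,
$$npL^2=o(m),\qquad m=o(n),\qquad mp=o(B).$$
Consider any sequence of configurations. By passing to a subsequence, assume that each $\pi(k)$ stays in one of $(0,p/2]$, $(p/2,3p]$ and $(3p,1)$.

As in (A7), for an open dose $k$ we have $Y^*_{ik}>t_0$ exactly when $\epsilon_i>c_k'$, where
$$|c_k'-c_k|=(1+|c_k|)\,O_p(m^{-1/2}).$$
Conditions 1 and 3 give $(1+|x|)g(x)\le C\omega\{\bar G(x)\}$ for all $x$, where $\omega(s)=s\{1+\log(1/s)\}$ is increasing on $(0,1]$. So the derivative of $\min\{\bar G(x),4p\}$ is $O\{pL/(1+|x|)\}$. With $\pi'(k)=\bar G(c'_k)$, it follows that
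$$\min\{\pi'(k),4p\}-\min\{\pi(k),4p\}=O_p(pLm^{-1/2})=o_p(\kappa).\tag{A13}$$

Suppose $\pi(k)\le3p$. The expected number of toxicities in the cohorts at doses $2,\dots,k$ is at most $3Kmp=o(B)$. So dose $k$ is open with probability tending to one. Given the first $Km$ patients,
$$\hat\pi(k)-N^{-1}\sum_{i>Km}1(\epsilon_i>c_k)$$
has mean $\pi'(k)-\pi(k)=o_p(\kappa)$ and variance at most $|\pi'(k)-\pi(k)|/N=o_p(\kappa^2)$. The subtracted average differs from $\tilde\pi(k)$ by a variable with mean zero and variance at most $3p(1/N-1/n)=o(\kappa^2)$. Hence
$$\hat\pi(k)-\tilde\pi(k)=o_p(\kappa).\tag{A14}$$

Suppose $\pi(k)>3p$. Either dose $k$ is not open, or (A13) gives $\pi'(k)\ge3p-o_p(p)$. As $np\to\infty$, both $\hat\pi(k)$ and $\tilde\pi(k)$ exceed $2p$ with probability tending to one.

It remains to show, for each $k<K$, that $\hat\pi(k)+\hat\pi(k+1)$ and $\tilde\pi(k)+\tilde\pi(k+1)$ lie on the same side of $2p$ with probability tending to one. If $\pi(k+1)>3p$, both lie above it. If $\pi(k+1)\le p/2$, both are at most $p+o_p(p)$. In the remaining case, the second sum is an average of $n$ independent terms bounded by 2, each with variance at least $p/4$. By the Berry–Esseen theorem, it lies within $\gamma\kappa$ of $2p$ with probability at most $C\gamma+o(1)$. Then (A14) completes the proof. □

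*Proof of Theorem 3(b).* Define $c_0$ and $c_\pm$ by $\bar G(c_0)=p$ and $\bar G(c_\pm)=p\pm\kappa$. Consider two configurations that agree at dose 1, where $\pi(1)=p/n$. At every dose $k\ge2$, let them have $M(k)=t_0-1$ and $\sigma(k)=1/c_\pm$. Denote the laws of the trial by $P_\pm$. The correct dose is 2 under $P_+$ and $K$ under $P_-$. By Condition 3,
$$\log(c_-/c_+)=O\{(np)^{-1/2}L^{-1}\}.\tag{A15}$$

Let $Z=(np)^{-1/2}\sum_{i\le n}\{1(\epsilon_i>c_0)-p\}$, which is asymptotically standard normal. Under $P_\pm$, for $k\ge 2$,
$$\tilde\pi(k)=p+\kappa\{Z\pm1+o_p(1)\}.$$
With probability tending to one, the benchmark therefore selects 2 if $Z\pm1>0$ and $K$ otherwise. Its error probability tends to $\Phi(-1)$ under each law.

Let $N'$ be the number of patients treated above dose 1. The expected number of toxicities among them is $(p\pm\kappa)E_\pm(N')\le B$. Hence $E_\pm(N')\le2B/p$ and $P_\pm(N'>RB/p)\le2/R$ for fixed $R>0$ and large $n$.

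The trial can be generated by reading responses from two independent lists, one for dose 1 and one for all higher doses. Any event in the data that is contained in $\{N'\le RB/p\}$ depends only on the first list, the randomization, and the first $\lfloor RB/p\rfloor$ entries of the second list. Only the last of these differs in law under $P_+$ and $P_-$. By (A15), its two laws are mutually contiguous if $B/(np^2L^2)$ is bounded. Their total variation distance tends to zero if $B/(np^2L^2)\to0$.

In the latter case, $P_+(\hat v=2)\le P_-(\hat v=2)+2/R+o(1)$ for every $R$. The two error probabilities then sum to at least $1-o(1)$, which is the second assertion.

For the first assertion, pass to a subsequence on which $B/(np^2L^2)$ is bounded. Let $Z'$ be $Z$ with the sum restricted to patients at dose 1. It is the same function of the data under both laws. Since $Z-Z'$ is a sum of martingale differences,
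$$E_\pm(Z-Z')^2\le E_\pm(N')/n=O(pL^2)\to0.$$
Suppose that $\hat v=\tilde v$ with probability tending to one under both laws, and consider
$$F=\{\hat v=2,\ |Z'|<1/2,\ N'\le10B/p\}.$$
Then $\liminf P_+(F)\ge2\Phi(1/2)-1-1/5>0$, whereas $P_-(F)\to0$. This contradicts contiguity. □

*Proof of Theorem 3(c).* Use the same two configurations, and write $\operatorname{kl}$ for the Kullback–Leibler divergence between Bernoulli distributions. The divergence of $P_+$ from $P_-$, restricted to the dichotomized data, is
$$E_+(N')\operatorname{kl}(p+\kappa,p-\kappa)\le\{2+o(1)\}B/(np).$$
By assumption, $P_+(\hat v=2)\ge\Phi(1)-o(1)$ and $P_-(\hat v=2)\le\Phi(-1)+o(1)$. By the data processing inequality, the divergence is at least $\operatorname{kl}\{\Phi(1),\Phi(-1)\}-o(1)$. As $\operatorname{kl}\{\Phi(1),\Phi(-1)\}>1.13$, the result follows. □
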